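\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{HL}{Holding-Lestas Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\frac{1}{2}}
\DeclareMathOperator{\re}{Re}

\title{Limit sets of gradient descent-ascent when the dissipation is allowed to vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent-ascent can be viewed as a Newtonian system with friction. Seung showed that bounded trajectories come to rest if the payoff is globally less convex in the ascent variables than in the descent variables, because the friction is then positive. Here his strict inequality is replaced by a weak one, so that the friction may vanish, and we ask which conservative motions can survive. Only harmonic ones can. Every bounded trajectory settles into a finite sum of sinusoids about a steady state, with definite frequencies and amplitudes, even if the steady state keeps drifting. Linear limiting behavior was previously known for convex-concave payoffs, from work of Holding and Lestas that relies on the flow being nonexpansive. The flows considered here can be expansive and multistable. The proof embeds the total energy in a one-parameter family of Lyapunov functionals, whose limits encode the power spectrum. When the steady states are isolated, the possible limit sets are exactly the compact connected invariant sets of rotations on products of odd-dimensional spheres. Convex-concave payoffs and unconstrained analytic payoffs produce only tori. If the inequality may fail by any positive amount, arbitrary smooth dynamics can occur.
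\end{abstract}

Consider gradient descent-ascent on a payoff function $S(x,y)$,
\begin{equation}\label{eq:GDA}
\dot x=-S_x,\qquad \dot y=S_y,\qquad z=(x,y)\in\R^m\times\R^n .
\end{equation}
Let $\lambda_{inf}(S_{xx})$ be the infimum over all points of the smallest eigenvalue of $S_{xx}$, and $\lambda_{sup}(S_{yy})$ the supremum of the largest eigenvalue of $S_{yy}$. Seung \cite{seung} proved that if $\lambda_{sup}(S_{yy})<\lambda_{inf}(S_{xx})$ and the steady states are isolated, then every bounded trajectory converges. He rewrote \eqref{eq:GDA} as the motion of a charged particle in electric and magnetic fields, subject to a residual force. His inequality makes that force dissipate energy.

This paper is about the weak inequality
\begin{equation}\label{eq:weak}
\lambda_{sup}(S_{yy})\leq\lambda_{inf}(S_{xx}).
\end{equation}
The residual force still cannot supply energy, but it can vanish along a trajectory, and then motion may go on forever. For example, $S=2xy-(x^2+y^2)/2$ has elliptical orbits. One might expect nonlinear payoffs to do much more, since a frictionless particle in nonuniform fields can oscillate anharmonically or move chaotically. Which of these motions can be the eventual fate of gradient descent-ascent?

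Some terminology is needed to state the answer. A \emph{limit motion} of a bounded trajectory $z(t)$, $t\geq0$, is a curve $\bar z(t)$, $t\in\R$, that is the locally uniform limit of $z(t_l+t)$ for some sequence $t_l\to\infty$. The points visited by the limit motions form the \emph{limit set}. A motion is \emph{harmonic} if it has the form
\begin{equation}\label{eq:harmonic}
\bar z(t)=c+\re\sum_{j=1}^k v_je^{i\omega_jt},\qquad 0<\omega_1<\cdots<\omega_k,
\end{equation}
with nonzero vectors $v_j\in\mathbb{C}^{m+n}$. The point $c$ is its \emph{center}, the $\omega_j$ are its \emph{frequencies}, and the norms $|v_j|$ are its \emph{amplitudes}. Rest is the case $k=0$.

\section{Where the equality case arises}

\subsection{Optimization}
The Lagrangian of a convex program is convex in the primal variables and linear in the multipliers. Unless it is strongly convex, both sides of \eqref{eq:weak} are zero. Convergence and oscillation for such convex-concave payoffs have been studied from Kose \cite{kose} to recent times \cite{cherukuri,HL1,HL2}. The new case in this paper is that of a common value different from zero.

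\subsection{Learning with two time scales}
Suppose that $S_{xx}\succeq-\ell I$ and $S_{yy}\preceq-\mu I$ with $\ell,\mu>0$, and that ascent runs $\kappa$ times faster than descent. After rescaling $y$, the inequality \eqref{eq:weak} holds whenever $\kappa\geq\ell/\mu$. A ratio of this order also marks the onset of local convergence in discrete time \cite{li}. The results below describe the global behavior of the flow at the critical ratio itself. For comparison, general nonconvex payoffs can have attracting limit cycles \cite{hsieh}, and periodic orbits occur even under a two-sided Polyak-\L ojasiewicz condition \cite{mourrat}.

\subsection{Neural networks}
Networks of excitatory and inhibitory neurons are closely related to gradient descent-ascent \cite{srlh}. In the simplest version, $S=x^TBy-\rho(|x|^2+|y|^2)/2$, and saturation confines the activities to a box. The self-excitation of $x$ exactly balances the leak of $y$, so equality holds in \eqref{eq:weak}. To cover such systems, convex constraints will be allowed.

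\section{Informal summary of results}
Theorem \ref{thm:harmonic} says that \eqref{eq:weak} excludes all anharmonic behavior in the long run.
\begin{quote}
1. All limit motions of a bounded trajectory are harmonic and centered at steady states. They share the same frequencies and amplitudes, and there are at most $\min(m,n)$ frequencies.
\end{quote}
This leaves the vectors $v_j$ free to drift on spheres. Theorem \ref{thm:classification} shows that they can make full use of this freedom.
\begin{quote}
2. With isolated steady states, the limit set is a compact connected invariant subset of a rotating product of spheres. Every such subset occurs for some smooth payoff.
\end{quote}
The drift is impossible for convex-concave payoffs. Theorem \ref{thm:analytic} gives another case in which it is impossible.
\begin{quote}
3. For an unconstrained analytic payoff, a bounded trajectory is one fixed sum of sinusoids plus a term that approaches the steady states.
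\end{quote}
Finally, an example shows that nothing of this kind remains true if \eqref{eq:weak} is relaxed by any positive amount.

\section{Newtonian dynamics with memory}

\subsection{The setting}
Let $X\subseteq\R^m$ and $Y\subseteq\R^n$ be closed convex sets, and let $S$ be continuously differentiable on a neighborhood of $X\times Y$. The standing assumption is that, for some real number $r$,
\begin{equation}\label{eq:R}
C(x,y)=S(x,y)-\frac r2\left(|x|^2+|y|^2\right)
\quad\text{is convex in $x\in X$ and concave in $y\in Y$.}
\end{equation}
For a $C^2$ payoff without constraints, such an $r$ exists exactly when \eqref{eq:weak} holds.

Write $F=(-S_x,S_y)$. A \emph{trajectory} is a locally Lipschitz curve in $X\times Y$ that satisfies, at almost every time,
\begin{equation}\label{eq:VI}
(\dot z-F(z))\cdot(z'-z)\geq0\qquad\text{for all }z'\in X\times Y.
\end{equation}
This is the usual projected dynamics, and it reduces to \eqref{eq:GDA} when there are no constraints. A \emph{steady state} is a constant trajectory.

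In the smooth unconstrained case, Seung's Newtonian form is
\[
\ddot z=r\nabla S-K_A\dot z-K_S\dot z,\qquad
K_A=\begin{pmatrix}0&S_{xy}\\-S_{yx}&0\end{pmatrix},\quad
K_S=\begin{pmatrix}C_{xx}&0\\0&-C_{yy}\end{pmatrix}.
\]
The total energy $L=|\dot z|^2/2-rS$ obeys $\dot L=-\dot z^TK_S\dot z\leq0$.\footnote{Lyapunov functions of this type also appear in the circuit theory of Brayton and Moser \cite{brayton}.} The invariance principle shows that limit motions feel no friction, $K_S\dot z=0$. But this is information about $C$ only along the curve. To learn more, we construct energies that are dissipated by the convexity of $C$ \emph{between} different points of the curve.

\subsection{The gap between two points}
To a quadruple $a=(x,y,p,q)$ with $(x,y)\in X\times Y$, associate the affine functions
\[
\ell_a(x')=C(x,y)+p\cdot(x'-x),\qquad u_a(y')=C(x,y)+q\cdot(y'-y).
\]
Call $a$ \emph{admissible} if $\ell_a\leq C(\cdot,y)$ on $X$ and $C(x,\cdot)\leq u_a$ on $Y$. This is a closed condition. Without constraints, it means that $p=C_x$ and $q=C_y$. By the first-order condition for convexity, \eqref{eq:VI} is equivalent to admissibility of
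\[
a(t)=(x,\;y,\;-\dot x-rx,\;\dot y-ry).
\]
The \emph{gap} between two admissible quadruples is
\begin{equation}\label{eq:gap}
G(a,a')=u_{a'}(y)-\ell_a(x')
=\bigl[C(x',y)-\ell_a(x')\bigr]+\bigl[u_{a'}(y)-C(x',y)\bigr].
\end{equation}
Both brackets are nonnegative. Along a trajectory, write $G(s,t)=G(a(s),a(t))$ and $S(t)=S(z(t))$. With $\Delta x=x(t)-x(s)$ and $\Delta y=y(t)-y(s)$, substitution gives
\begin{equation}\label{eq:gapS}
G(s,t)=S(t)-S(s)+\dot x(s)\cdot\Delta x-\dot y(t)\cdot\Delta y-\frac r2\left(|\Delta x|^2-|\Delta y|^2\right).
\end{equation}

\subsection{A family of energies}
The inequality $G\geq0$ is standard for convex-concave functions. Integrating such inequalities against a kernel in the time lag is the idea behind the multipliers of Zames and Falb \cite{zames}. Here a particular choice of kernel produces an exact time derivative. Set
\[
\alpha(t,\tau)=\half|x(t+\tau)-x(t)|^2,\qquad \beta(t,\tau)=\half|y(t+\tau)-y(t)|^2,
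\]
and for each $h>0$ define
\begin{equation}\label{eq:Eh}
E_h(t)=\int_0^h\left[e^{r(h-\tau)}\alpha+e^{-r(h-\tau)}\beta-2\sinh\bigl(r(h-\tau)\bigr)\int_t^{t+\tau}S(s)\,ds\right]d\tau .
\end{equation}
On a differentiable trajectory, $3E_h/h^3\to L$ as $h\to0$. So the total energy is the memoryless member of this family.

\begin{lemma}\label{lem:energy}
Along any trajectory, for every $h>0$ and almost every $t$,
\[
\dot E_h(t)=-\int_0^h\left[e^{r(h-\tau)}G(t,t+\tau)+e^{-r(h-\tau)}G(t+\tau,t)\right]d\tau\leq0 .
\]
\end{lemma}

\begin{proof}
The functions $\alpha$ and $\beta$ are locally Lipschitz, which justifies the differentiations and integrations below. With $Q=\alpha-\beta$, Eq.\ \eqref{eq:gapS} reads
\begin{align*}
G(t,t+\tau)&=S(t+\tau)-S(t)-\partial_t\alpha+(\partial_\tau-r)Q,\\
G(t+\tau,t)&=S(t)-S(t+\tau)-\partial_t\beta-(\partial_\tau+r)Q.
\end{align*}
Multiply the first line by $e^{r(h-\tau)}$ and the second by $e^{-r(h-\tau)}$. The terms in $Q$ become $\partial_\tau(e^{r(h-\tau)}Q)$ and $-\partial_\tau(e^{-r(h-\tau)}Q)$. Since $Q(t,0)=0$, their integrals over $[0,h]$ are $Q(t,h)$ and $-Q(t,h)$, which cancel. The remaining terms integrate to $-\dot E_h$.
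\end{proof}

\section{Harmonic limits of bounded trajectories}
The next lemma says that the dynamics is linear wherever all gaps vanish.

\begin{lemma}\label{lem:rigid}
Let $\mathcal Z$ be a nonempty set of admissible quadruples with $G(a,a')=0$ for all $a,a'\in\mathcal Z$. Let $V$ be the span of the differences $x-x'$, and $W$ the span of the differences $y-y'$, taken over pairs in $\mathcal Z$.
\begin{enumerate}
\item If $a_i\in\mathcal Z$, and $(\lambda_i)$ and $(\mu_j)$ are finite probability vectors, then
\[
\Bigl(\sum\lambda_ix_i,\ \sum\mu_jy_j,\ \sum\mu_jp_j,\ \sum\lambda_iq_i\Bigr)
\]
is admissible. In particular, every element of the closed convex hull of $\mathcal Z$ is admissible.
\item There is a linear map $B:W\to V$ such that, for all $a,a'\in\mathcal Z$,
\[
\Pi_V(p-p')=B(y-y'),\qquad \Pi_W(q-q')=B^T(x-x'),
\]
where $\Pi$ denotes orthogonal projection.
\end{enumerate}
\end{lemma}

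\begin{proof}
The hypothesis is that $\ell_{a_j}(x_i)=u_{a_i}(y_j)$ for all $i,j$. Put $\bar x=\sum\lambda_ix_i$ and $\bar y=\sum\mu_jy_j$. Concavity in $y$ and convexity in $x$ give
\[
C(\cdot,\bar y)\geq\sum\mu_j\ell_{a_j}\ \text{ on }X,\qquad C(\bar x,\cdot)\leq\sum\lambda_iu_{a_i}\ \text{ on }Y.
\]
At $(\bar x,\bar y)$ both bounds equal $\sum\lambda_i\mu_j\ell_{a_j}(x_i)$, so both are attained there. This proves the first claim.

Taking a difference in each index of $\ell_{a_j}(x_i)=u_{a_i}(y_j)$ gives
\[
(p_j-p_{j'})\cdot(x_i-x_{i'})=(q_i-q_{i'})\cdot(y_j-y_{j'}).
\]
The left side respects every linear relation among the differences $x_i-x_{i'}$, and the right side respects every linear relation among the $y_j-y_{j'}$. The common value therefore extends to a bilinear form on $V\times W$. Let $B$ be the linear map representing it.
\end{proof}

\begin{theorem}\label{thm:harmonic}
Assume \eqref{eq:R}, and let $z(t)$ be a bounded trajectory. There are an integer $0\leq k\leq\min(m,n)$, frequencies $0<\omega_1<\cdots<\omega_k$, and amplitudes $A_1,\ldots,A_k>0$ such that every limit motion has the form
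\[
\bar z(t)=c+\re\sum_{j=1}^kv_je^{i\omega_jt},\qquad |v_j|=A_j,
\]
where $c$ is a steady state. Moreover, $c+\theta(\bar z(t)-c)$ is a trajectory for every $\theta\in[0,1]$.
\end{theorem}

\begin{proof}
\emph{Limit motions are trajectories.} Putting $z'=z(t\pm\epsilon)$ in \eqref{eq:VI} and letting $\epsilon\to0$ gives $(\dot z-F)\cdot\dot z=0$. Hence $|\dot z|\leq|F(z)|$ is bounded, and the translates of $z$ are precompact for locally uniform convergence. Condition \eqref{eq:VI} says that $\frac{d}{dt}|z-z'|^2/2\leq F(z)\cdot(z-z')$ for each $z'$, and the integrated form of this inequality passes to the limit.

\emph{All gaps vanish.} The function $E_h(t)$ is bounded, and it is nonincreasing by Lemma \ref{lem:energy}. So it has a limit $e(h)$. Since \eqref{eq:Eh} contains no derivatives, $E_h\equiv e(h)$ along every limit motion. Fix a limit motion $\bar z=(x,y)$. Lemma \ref{lem:energy}, applied for all $h$, shows that $G(s,t)=0$ along $\bar z$ for almost every $(s,t)$.

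The first bracket in \eqref{eq:gap} is continuous in $t$, so for almost every $s$ it vanishes for all $t$. Likewise, for almost every $t$ the second bracket vanishes for all $s$. After a null set of times is discarded, Lemma \ref{lem:rigid} therefore applies to $\mathcal Z=\{a(t)\}$.

\emph{The motion is harmonic.} The velocities $\dot x$ and $\dot y$ lie in $V$ and $W$, so the projections in Lemma \ref{lem:rigid} can be dropped. This gives
\begin{equation}\label{eq:J}
\dot{\bar z}(t)-\dot{\bar z}(s)=J\bigl(\bar z(t)-\bar z(s)\bigr),\qquad
J=\begin{pmatrix}-rI&-B\\B^T&rI\end{pmatrix}\ \text{ on }V\times W.
\end{equation}
Thus $\bar z$ solves an affine equation with constant coefficients, and no times need be discarded after all. Being bounded on $\R$, it has the form \eqref{eq:harmonic} with $Jv_j=i\omega_jv_j$.

If $v=(v^x,v^y)$ satisfies $Jv=i\omega v$ with $\omega>0$, then
\[
Bv^y=-(r+i\omega)v^x,\qquad B^Tv^x=-(r-i\omega)v^y .
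\]
Computing $(v^x)^*Bv^y$ from each of these equations shows that
\begin{equation}\label{eq:equi}
|v^x|=|v^y|.
\end{equation}
Also $BB^Tv^x=(r^2+\omega^2)v^x$. So $v\mapsto v^x$ embeds $\ker(J-i\omega)$ in an eigenspace of $BB^T$ with positive eigenvalue, and
\begin{equation}\label{eq:count}
\sum_{\omega>0}\dim_{\mathbb C}\ker(J-i\omega)\leq\operatorname{rank}B\leq\min(m,n).
\end{equation}

The time average of $a(t)$ is $\bar a=(c^x,c^y,-rc^x,-rc^y)$. For $\theta\in[0,1]$, the quadruple $(1-\theta)\bar a+\theta a(t)$ lies in the closed convex hull of $\mathcal Z$, so it is admissible. This says that $c+\theta(\bar z-c)$ is a trajectory. Taking $\theta=0$ shows that $c$ is a steady state.

\emph{The spectrum is the same for all limit motions.} By \eqref{eq:equi}, the averages over $t$ of $\alpha(t,\tau)$ and $\beta(t,\tau)$ along $\bar z$ both equal
\[
\phi(\tau)=\frac14\sum_j|v_j|^2(1-\cos\omega_j\tau).
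\]
Let $\sigma$ be the average of the almost periodic function $S(\bar z(t))$. Average \eqref{eq:Eh} over $t$, and integrate the last term by parts, to obtain
\[
e(h)=2\int_0^h\cosh\bigl(r(h-\tau)\bigr)\left[\phi(\tau)-\frac{r\sigma\tau^2}{2}\right]d\tau\qquad\text{for all }h>0.
\]
Taking Laplace transforms shows that the function $e$ determines the bracket. Since $\phi$ is bounded, the bracket determines $r\sigma$ and $\phi$ separately. Finally, $\phi$ determines the $\omega_j$ and $|v_j|$. But $e$ depends only on the original trajectory.
\end{proof}

\begin{corollary}\label{cor:main}
Assume \eqref{eq:R}.
\begin{enumerate}
\item No nonconstant periodic orbit is isolated, so there are no limit cycles.
\item For a bounded trajectory, the distance from $h^{-1}\int_t^{t+h}z(s)\,ds$ to the set of steady states has upper limit at most $2h^{-1}\sum_jA_j/\omega_j$ as $t\to\infty$.
\item Suppose that $S$ is $C^2$ and unconstrained, and that the Jacobian of $F$ has no nonzero imaginary eigenvalue at any steady state. Then every bounded trajectory approaches the set of steady states.
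\end{enumerate}
\end{corollary}

\begin{proof}
A periodic trajectory is its own limit motion, so it belongs to the family $c+\theta(\bar z-c)$. The second claim follows by averaging \eqref{eq:harmonic}. For the third, differentiate the family at $\theta=0$. This shows that $\bar z-c$ solves the linearized equation at $c$, and hence that $k=0$.
\end{proof}

Seung's criterion for boundedness also survives at equality. Suppose that $S$ is $C^2$ and unconstrained, that $r=-\rho<0$, and that $U(x)=\max_yS(x,y)$ is radially unbounded. Strong concavity gives $U\leq S+|S_y|^2/(2\rho)$, so $\rho U\leq L$ and $x(t)$ is bounded. Then $y\cdot\dot y\leq y\cdot S_y(x,0)-\rho|y|^2$ bounds $y(t)$. The case $r>0$ is symmetric.

\section{The convex-concave case}
For $r=0$, the closest earlier result is the following \cite[Corollary 11 and Theorem 12]{HL1}.\footnote{A version with projection is proved in \cite{HL2}. It allows constraint sets that are not products, which are not treated here.}

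\begin{HL}
Suppose that $S$ is $C^2$ and convex-concave on $\R^m\times\R^n$, and has a saddle point $c$. Then every trajectory converges to a solution of the linear equation $\dot z=-K_A(c)(z-c)$.
\end{HL}

The starting point of the proof is that the distance between any two trajectories is nonincreasing. As in the theory of contraction semigroups of Dafermos and Slemrod \cite{dafermos}, the flow is then an isometry on each limit set. Furthermore, a trajectory that once comes close to a limit motion stays close to it. So the limit set is the closure of a single harmonic orbit, which is a torus.

None of this is available when $r\neq0$. Trajectories can separate exponentially, the steady states can form a disconnected set, and the matrix $J$ in \eqref{eq:J} is not antisymmetric. The center need not even converge. There are smooth compactly supported functions $f$ whose gradient flow has a trajectory accumulating on a whole circle of steady states \cite{absil}. Adding $\epsilon f(w)$ to $2xy-(x^2+y^2)/2$, with new descent variables $w$ and small $\epsilon$, preserves \eqref{eq:R} and produces an oscillation whose center wanders forever. Theorem \ref{thm:harmonic} shows that no coupling compatible with \eqref{eq:R} can make the frequencies or amplitudes wander along with the center.

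\section{Classification of limit sets}
Given frequencies $0<\omega_1<\cdots<\omega_k$ and positive integers $d_1,\ldots,d_k$ with sum $N$, let
\[
\Sigma=\{(\xi_1,\ldots,\xi_k)\in\mathbb C^{d_1}\times\cdots\times\mathbb C^{d_k}:|\xi_j|=1\},\qquad
\Omega=\operatorname{diag}(\omega_1I_{d_1},\ldots,\omega_kI_{d_k}).
\]
A \emph{rotating continuum} is a nonempty compact connected set $\Gamma\subseteq\Sigma$ that is invariant under the flow $e^{i\Omega t}$. For $k=0$ it is a point. A limit set is a \emph{copy} of $\Gamma$ if some injective real-affine map $\mathbb C^N\to\R^{m+n}$ carries the motions $e^{i\Omega t}\xi$, $\xi\in\Gamma$, onto the set of limit motions.

\begin{theorem}\label{thm:classification}
\mbox{}
\begin{enumerate}
\item Assume \eqref{eq:R}, and suppose that the steady states are isolated. Then the limit set of any bounded trajectory is a copy of a rotating continuum with $N\leq\min(m,n)$.
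\item Conversely, let $r\neq0$, and let $\Gamma$ be any rotating continuum with $N\geq1$. There is an unconstrained $C^\infty$ payoff satisfying \eqref{eq:R}, with $\{m,n\}=\{N,N+1\}$ and exactly one steady state, for which some bounded trajectory has a copy of $\Gamma$ as its limit set.
\end{enumerate}
\end{theorem}

If one player has a single variable, the first part says that the limit set is a point or an ellipse, however many variables the other player has. With $m=3$ and $n=2$, the second part gives a single trajectory that accumulates on an entire three-dimensional ellipsoid filled with periodic orbits.

For gradient flows, analyticity prevents drift along the steady states \cite{absil}. It also prevents the drift of the vectors $v_j$, though for a different reason.

\begin{theorem}\label{thm:analytic}
Suppose that $S$ is real analytic on $X\times Y=\R^m\times\R^n$ and satisfies \eqref{eq:R}. For any bounded trajectory there is a fixed finite sum $\re\sum_jv_je^{i\omega_jt}$ such that $z(t)-\re\sum_jv_je^{i\omega_jt}$ approaches the set of steady states. If the steady states are isolated, this difference converges to one of them, and the limit set is a torus.
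\end{theorem}

\section{Two examples}
The first example is a saturating network with two excitatory units and one inhibitory unit,
\[
S=(2x_1+x_2)y-\half(x_1^2+x_2^2+y^2)\qquad\text{on }[-1,1]^3 .
\]
Here $r=-1$, and a check of the faces shows that there are finitely many steady states. At the origin the eigenvalues are $1$ and $\pm2i$, so the flow is expansive in one direction and has small elliptical orbits of frequency $2$. The points $\pm(-2/3,1,-1/3)$ are also steady. They are surrounded by ellipses of frequency $\sqrt3$ in the faces $x_2=\pm1$. Neither Seung's theorem nor the Holding-Lestas Theorem applies. By Theorem \ref{thm:classification}, every trajectory approaches a single steady state or a single ellipse, whatever its sequence of collisions with the walls.

The second example shows that \eqref{eq:weak} cannot be relaxed. It uses the familiar device of doubling the variables. Let $f$ be any smooth compactly supported vector field on $\R^n$, let $\chi$ be a smooth compactly supported function equal to one near the origin, and put
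\[
S=\frac r2|x-y|^2-\epsilon\,\chi(x-y)\,(x-y)\cdot f(x).
\]
Both $S_{xx}$ and $S_{yy}$ equal $rI+O(\epsilon)$ uniformly, so \eqref{eq:weak} fails by at most $O(\epsilon)$. The diagonal $x=y$ is invariant, and the dynamics on it is $\dot x=\epsilon f(x)$. An arbitrarily small violation thus allows a slowed-down copy of any such flow, including a chaotic one.

\section{Proving the classification}

\begin{proof}[Proof of Theorem \ref{thm:classification}, part 1]
The set of limit motions is compact and connected, because it is the limit set of the continuous precompact curve $t\mapsto z(t+\cdot)$. By Theorem \ref{thm:harmonic}, it lies in a fixed finite-dimensional space of trigonometric sums, on which the center is a continuous function. The centers therefore form a connected set of steady states, which must be a single point $c$.

Let $a(s)$ and $a'(t)$ be the quadruples of two limit motions $\bar z$ and $\bar z'$. With $\Delta z=\bar z'(t)-\bar z(s)$, and similarly for the velocities, Eq.\ \eqref{eq:gap} gives
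\[
G(a,a')+G(a',a)=-\Delta\dot z\cdot\Delta z-r\left(|\Delta x|^2-|\Delta y|^2\right).
\]
Average over $s$ and $t$ independently. The first term has mean zero. So does the second, by \eqref{eq:equi} and because the two centers coincide. A nonnegative trigonometric sum with mean zero vanishes identically, so both gaps are zero.

Lemma \ref{lem:rigid} now applies to the quadruples of all limit motions together. As in \eqref{eq:J}, it gives a single matrix $J$ satisfying \eqref{eq:count}, such that every limit motion solves $\dot z=J(z-c)$. Each $v_j$ lies on the sphere of radius $A_j$ in $\ker(J-i\omega_j)$. The map $(v_1,\ldots,v_k)\mapsto c+\re\sum v_j$ is injective on the product of these eigenspaces, since the eigenvalues $\pm i\omega_j$ are distinct. Choosing orthonormal bases of the eigenspaces, and scaling by the $A_j$, completes the proof.
\end{proof}

The idea of the converse is to add one slowly decaying variable $w$. As $w$ decays, it switches on a sequence of weaker and weaker perturbations of a linear oscillator. Each is held long enough to turn the oscillation through a prescribed angle. Two lemmas prepare the construction. Let $\mathcal M$ be the space of real symmetric $N\times N$ matrices that commute with $\Omega$.

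\begin{lemma}\label{lem:path}
There are points $\zeta_l\in\Sigma$ and matrices $M_l\in\mathcal M$, $l\geq1$, with $\zeta_{l+1}=e^{iM_l}\zeta_l$, such that the arcs $e^{isM_l}\zeta_l$, $0\leq s\leq1$, approach $\Gamma$ uniformly as $l\to\infty$, and every point of $\Gamma$ is a subsequential limit of the $\zeta_l$.
\end{lemma}

\begin{proof}
Commutators of real symmetric matrices span the antisymmetric matrices. Hence $i\mathcal M$ generates the Lie algebra of $U(d_1)\times\cdots\times U(d_k)$, a group that acts transitively on $\Sigma$. So the vector fields $\xi\mapsto iM\xi$ and their brackets span every tangent space of $\Sigma$. Under this condition, Chow's theorem \cite{chow} states that any two points of a connected open set can be joined, within that set, by finitely many integral arcs of the fields.

Choose points $\gamma_j\in\Gamma$ such that every tail of the sequence is dense in $\Gamma$. Join $\gamma_j$ to $\gamma_{j+1}$ within the component that contains $\Gamma$ of the open $1/j$-neighborhood of $\Gamma$ in $\Sigma$. List the resulting arcs in order.
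\end{proof}

\begin{lemma}\label{lem:linear}
Let $\rho>0$, and let $M\in\mathcal M$ be such that $\Omega+M$ is positive definite. Put
\begin{align*}
B_M&=\bigl((\Omega+M)^2+\rho^2I\bigr)^{1/2},\\
\Xi_M(x,y)&=(B_M-\rho I)^{1/2}(x+y)-i(B_M+\rho I)^{1/2}(x-y).
\end{align*}
The real-linear isomorphism $\Xi_M:\R^N\times\R^N\to\mathbb C^N$ transforms gradient descent-ascent on $x^TB_My-\rho(|x|^2+|y|^2)/2$ into $\dot\xi=i(\Omega+M)\xi$.
\end{lemma}

\begin{proof}
The dynamics is $\dot x+\dot y=(B_M+\rho I)(x-y)$ and $\dot x-\dot y=-(B_M-\rho I)(x+y)$. Substitute, using $(B_M^2-\rho^2I)^{1/2}=\Omega+M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classification}, part 2]
Exchanging the players and negating the payoff changes the sign of $r$, so assume that $r=-\rho<0$. The descent variables are $(x,w)\in\R^N\times\R$, and the ascent variables are $y\in\R^N$. Write $\xi=\Xi_0(x,y)$. Choose $R$ so that $|x|,|y|<R$ whenever $\xi$ is within distance $2$ of $\Sigma$.

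\emph{The payoff.} Fix the following smooth functions.
\begin{itemize}
\item A convex function $\Theta$ on $\R^N$ that vanishes for $|x|\leq R$ and has positive definite Hessian for $|x|>R$. Its Hessian is uniformly small, as specified below.
\item A cutoff $0\leq\chi\leq1$ on $\R^N$, equal to one for $|x|\leq2R$ and to zero for $|x|\geq3R$.
\item A function $g(w)$ with $|g'|\leq\rho/4$. It is negative for $w<0$, and positive for $w>0$ except for zeros at the points $2^{-l}$, $l\geq1$.
\item Bumps $0\leq\psi_l\leq1$, supported in the interior of $I_l=[b_{l+1},b_l]$, where $b_l=\frac32 2^{-l}$. Each equals one on a closed interval $I_l'$ with $2^{-l}$ in its interior.
\end{itemize}
Stage $l$ of the construction has one free parameter $\eta_l>0$. Define $\epsilon_l$ and $\Delta_l$ by
\[
\frac1{\epsilon_l}=\int_{I_l'}\frac{dw}{g(w)+\eta_l},\qquad \Delta_l=B_{\epsilon_lM_l}-B_0,
\]
with $M_l$ from Lemma \ref{lem:path}. Since $g$ is Lipschitz and vanishes at $2^{-l}$, we have $\epsilon_l\to0$ as $\eta_l\to0$, and $\Delta_l=O(\epsilon_l)$. Here and below, constants may depend on $l$ but not on the parameters $\eta$. Let $f$ be an antiderivative of $g+\sum_l\eta_l\psi_l$, and set
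\begin{align*}
S&=x^TB_0y-\frac\rho2\left(|x|^2+|y|^2\right)+\Theta(x)-\Theta(y)+f(w)+\sum_lP_l,\\
P_l&=\chi(x)\chi(y)\left[\psi_l(w)\,x^T\Delta_ly+\epsilon_l\,\psi_l'(w)^2\,|x|^2\right].
\end{align*}
For $w\in I_l$, the derivatives of $S$ depend on no parameter except $\eta_l$. Finitely many smallness conditions will be imposed on each $\eta_l$. The first are that $\epsilon_l\leq1$, that $\eta_l|\psi_l'|\leq\rho/4$, and that $P_l$ and $\eta_l\psi_l$ have $C^l$ norm at most $2^{-l}$. Then $S$ is $C^\infty$ and $|f''|\leq\rho/2$.

\emph{Relative convexity.} We must check that
\[
C=x^TB_0y+\Theta(x)-\Theta(y)+f(w)+\frac\rho2w^2+\sum_lP_l
\]
is convex in $(x,w)$ and concave in $y$. Only the region $w\in I_l$, $|x|,|y|\leq3R$ needs attention. There the Hessian of $P_l$ is $O(\epsilon_l)$.

For $|y|<2R$ the function $P_l$ is affine in $y$, and for $2R\leq|y|\leq3R$ its Hessian in $y$ is dominated by that of $-\Theta$ when $\eta_l$ is small. This gives concavity. For $2R\leq|x|\leq3R$, the Hessian in $(x,w)$ is uniformly positive definite without $P_l$, and remains so with it. For $|x|<2R$,
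\[
C_{xx}\succeq2\epsilon_l\,\chi(y)\,\psi_l'^2\,I,\qquad
|C_{xw}|\leq O(\epsilon_l)\,\chi(y)\,|\psi_l'|,\qquad
C_{ww}\geq\rho/4 .
\]
So $|C_{xw}|^2\leq\lambda_{min}(C_{xx})\,C_{ww}$ when $\eta_l$ is small, which gives convexity.

\emph{The steady state.} For fixed $w$, the map $(x,y)\mapsto(S_x,S_y)$ vanishes at the origin. It differs from the invertible linear map $(x,y)\mapsto(B_0y-\rho x,\,B_0x-\rho y)$ by a map whose Lipschitz constant is as small as we please, if the Hessian of $\Theta$ and the $\eta_l$ are small enough. It is therefore injective, and a steady state has $x=y=0$. At such a point $S_w=f'(w)$, which vanishes only at $w=0$.

\emph{One stage.} Define the pseudometric $d(\xi,\xi')=\inf_t|e^{i\Omega t}\xi-\xi'|$. It is preserved by $e^{iM}$ for $M\in\mathcal M$. Start a trajectory at $w=b_l$, with $\xi=\xi_0$ within distance $1$ of $\Sigma$. We claim that for small $\eta_l$ it crosses $I_l$ in finite time with $\dot w<0$, and that throughout the crossing
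\begin{equation}\label{eq:stage}
d\bigl(\xi(t),\,e^{is(t)M_l}\xi_0\bigr)\leq2^{-l},
\end{equation}
where $s(t)$ is nondecreasing from $0$ to $1$.

As long as $|x|,|y|<R$, the functions $\Theta$ and $\chi$ play no role. On the two components of $I_l\setminus I_l'$, the function $g$ has a positive lower bound, $\dot w\leq-g(w)+O(\epsilon_l)$, and $\dot\xi=i\Omega\xi+O(\epsilon_l)$. These components are crossed in time $O(1)$, during which $\xi$ moves by $O(\epsilon_l)$ in the pseudometric.

On $I_l'$ we have $\dot w=-g(w)-\eta_l$, so the crossing takes time exactly $1/\epsilon_l$. Meanwhile $(x,y)$ obeys the linear system of Lemma \ref{lem:linear} with $M=\epsilon_lM_l$. Its propagator in the coordinates $\Xi_{\epsilon_lM_l}$ is the unitary matrix $e^{i\Omega t}e^{i\epsilon_ltM_l}$. These coordinates differ from $\Xi_0$ by $O(\epsilon_l)$. So the total error in \eqref{eq:stage} is $O(\epsilon_l)$, which also keeps $|x|,|y|<R$. This proves the claim. The same argument applies in reversed time, starting from $w=b_{l+1}$, with $-M_l$ in place of $M_l$.

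\emph{The trajectory.} For each integer $j\geq 2$, start at $w=b_j$, $\xi=\zeta_j$, and run backward to $w=b_1$. By \eqref{eq:stage} and induction, this trajectory satisfies
\begin{equation}\label{eq:shadow}
d(\xi,\zeta_l)\leq2^{1-l}\quad\text{when }w=b_l,
\end{equation}
for all $l\leq j$. Take a subsequential limit of the points reached at $w=b_1$. The crossings are transversal, so they depend continuously on the initial point. Hence the forward trajectory from the limit point satisfies \eqref{eq:shadow} for every $l$.

Each stage lasts at least one unit of time. So this trajectory is bounded, $w(t)\to0$ as $t\to\infty$, and $\xi(t)$ approaches $\Gamma$ by \eqref{eq:stage} and Lemma \ref{lem:path}. At $w=0$ the dynamics near $\Sigma$ is $\dot\xi=i\Omega\xi$, so the limit set corresponds to a closed invariant subset of $\Gamma$. By \eqref{eq:shadow} and Lemma \ref{lem:path}, every point of $\Gamma$ is at pseudodistance zero from this subset, and hence belongs to it.
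\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Use induction on $m+n$, allowing $m$ or $n$ to be zero. If $k=0$ in Theorem \ref{thm:harmonic}, the trajectory approaches the steady states. Otherwise take a limit motion, and move its center to the origin, which preserves \eqref{eq:R}. By \eqref{eq:J} it solves $\dot z=Jz$ in a nonzero subspace $V\times W$, so that $p=By$ and $q=B^Tx$ along it.

By the first part of Lemma \ref{lem:rigid}, $C_x=By$ and $C_y=B^Tx$ on the product of the convex hulls of $\{x(t)\}$ and $\{y(t)\}$. This product has nonempty interior in $V\times W$. By analyticity, the identities hold on all of $V\times W$.

Extend $B$ by zero on $W^\perp$, and let $D=C-x^TBy$. This function is convex-concave, and its gradient vanishes on $V\times W$. It follows that $D$ is invariant under translation by $V\times W$, as in \cite[Lemma 23]{HL1}. Indeed, monotonicity of $(D_x,-D_y)$ gives
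\[
D_x(z)\cdot(x-x')-D_y(z)\cdot(y-y')\geq0\qquad\text{for all }z\text{ and all }(x',y')\in V\times W,
\]
which forces $D_x\perp V$ and $D_y\perp W$ everywhere.

Therefore $S$ is the sum of a quadratic payoff on $V\times W$ and an analytic payoff on $V^\perp\times W^\perp$ that satisfies \eqref{eq:R}. The two components of the trajectory evolve independently. The first is a bounded solution of a linear equation, so it is a steady state plus a fixed sum of sinusoids plus a term tending to zero. The induction hypothesis applies to the second. Finally, a bounded continuous curve that approaches a closed discrete set converges to one of its points.
\end{proof}

\section{Discussion}
The difference $\lambda_{inf}(S_{xx})-\lambda_{sup}(S_{yy})$ separates three kinds of behavior. When it is positive, Seung's theorem says that bounded motion comes to rest. When it is zero, Theorem \ref{thm:harmonic} says that bounded motion becomes harmonic. When it may be negative, however slightly, arbitrary dynamics is possible. In physical terms, a trajectory can escape friction forever only if the magnetic field is effectively uniform over the region that it spans.

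The total energy assigns one limiting number to a trajectory. The energies $E_h$ assign a limiting function $e(h)$, from which the whole power spectrum can be recovered. Theorem \ref{thm:classification} shows that the directions of oscillation need not converge in the same way, and this distinguishes $r\neq0$ from the convex-concave case.

Two questions are left open. Theorem \ref{thm:analytic} does not show that the center converges when the steady states of an analytic payoff are not isolated. The usual \L ojasiewicz argument proves finite length, whereas a weakly damped spiral can have infinite length. It would also be interesting to find the counterpart of Theorem \ref{thm:harmonic} for replicator and Lotka-Volterra dynamics, whose frictionless motions are already anharmonic for bilinear payoffs.

\end{document}
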